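# How Fast Must Augmented Data Grow? Dimension-Free Convergence of Gradient Descent on an Accumulating Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data augmentation alternates between generating samples and taking a gradient step on everything generated so far. Its analysis has focused on which samples to add. We ask how many must be added in each round when the model has more parameters than samples, and answer this for bounded smooth losses. With a constant learning rate and balanced classes, dataset sizes $n_t$ give dimension-free convergence if and only if $\sup_t n_{t+\lceil\log n_t\rceil}/n_t=\infty$. Thus $n_t\approx\exp(t^a)$ works exactly when $a>1/2$. Adding a fixed number of samples per round fails under every acquisition function. With $N$ samples in total, the best attainable worst-case squared population gradient is $\Theta(\log\log N/\log^2N)$. This nearly squares the $1/\log N$ guarantee for training on all the data from the start. The lower bound holds in dimension $O(N\log N)$, against adaptive choices of samples, dataset sizes and learning rates in $[1/N,1]$.

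## 1. Introduction

A generator makes it possible to enlarge a training set during training. In ADAMAB, due to Tang et al. [1], a bandit selects a class, a generator supplies $\Delta n$ samples of that class, and the model takes one full-batch gradient step. The aim is to remove the *gradient shifting*, the gap between the empirical and population gradients.

The guarantee in [1] has a residual term and constants that grow with the dimension. The calibrators trained there, however, have about a million parameters and at most a few thousand samples. In this regime the model can adapt to its old samples while new ones arrive. The growth of the dataset has to outrun this adaptation, and it is unclear whether a constant $\Delta n$ does.

We show that the relevant time scale is $\log n$. Gradient descent needs order $\log n$ steps to adapt to $n$ new samples, and on some losses it needs no more. Our contributions are as follows.

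1) We **characterize the growth schedules that converge** in every dimension (Theorem 1). No polynomial schedule does, although some schedules that grow in bursts and use fewer samples do.

2) We give **a schedule with error $O(\log\log N/\log^2N)$** (Theorem 2a). Withholding data and releasing it gradually therefore improves the worst-case accuracy of full-batch training.

3) We prove **a matching lower bound for adaptive schedules** in nearly linear dimension (Theorem 2b).

## 2. Related Works

### 2.1 Training on Growing Datasets

Daneshmand et al. [2] and Dereziński et al. [3] enlarge nested training sets to save computation on strongly convex objectives. Their statistical target is the accuracy of training on the whole set. Marchant and Rubinstein [4] study adaptive queries to growing data, using differential privacy to control reuse. These results do not cover noiseless gradient descent on nonconvex losses.

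### 2.2 Generalization of Gradients

Uniform convergence of gradients requires low dimension or additional structure [5]. The stability method of Hardt et al. [6] is dimension-free. Lei [7] extends it to gradients, and Nikolakakis et al. [8] sharpen it for full-batch descent. For nonconvex losses, the full-batch bounds grow exponentially with the sum of the learning rates. They give a squared population gradient of $O(1/\log N)$, the best earlier guarantee we know for this algorithm and class of losses. Our upper bound uses the same expansion estimate, restarted on a moving window.

### 2.3 Lower Bounds for Gradient Descent

Overfitting has been established for nonsmooth convex losses [9, 10, 11] and smooth convex losses [12]. Zhang et al. [13] bound the instability of nonconvex SGD from below. All these works fix the training set. We borrow nearly orthogonal codewords from Feldman [14], and the idea of storing the training set in the iterate from [10]. Our loss must also be smooth, and must store data repeatedly at times it does not know in advance.

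## 3. Methodology

### 3.1 Problem Definition and Challenges

A *problem* consists of $K\ge2$ class distributions $p_1,\dots,p_K$ and a loss $l(x;w)$ with $w\in\mathbb R^d$. Its population loss is $L(w)=\frac1K\sum_C\mathbb E_{x\sim p_C}l(x;w)$.

**Assumption 1 (Bounded smooth losses).** For every $x$, we have $0\le l(x;\cdot)\le1$ and $\|\nabla l(x;\cdot)\|\le1$, and $\nabla l(x;\cdot)$ is 1-Lipschitz.

This implies both assumptions of [1], so our lower bounds also apply in that setting.

A *run* uses nested datasets $D_1\subseteq D_2\subseteq\cdots$ of sizes $K\le n_1\le n_2\le\cdots$. We include the initial data in $D_1$ and put $D_0=\emptyset$, $n_0=0$. Starting from $w_1=0$, with $\eta_t\in(0,1]$,
$$
w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\frac1{n_t}\sum_{x\in D_t}\nabla l(x;w_t),\qquad \delta_t=\|g_t-\nabla L(w_t)\|.
$$
A *selection rule* chooses the class of each new sample using the past. The sample is then a fresh draw from that class. The rule is *balanced* if the class counts in every $D_t$ differ by at most one. Round robin is balanced. So is the ADAMAB rule when it starts from equal counts and is called once per sample with $\alpha>\sqrt{2K}$ (Remark 1).

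For a deterministic schedule and a selection rule, define
$$
\mathcal E_T=\sup\ \min_{t\le T}\mathbb E\|\nabla L(w_t)\|^2 ,
$$
where the supremum is over $K$-class problems of every dimension that satisfy Assumption 1. Logarithms are natural, and $c,A,A_1,\dots$ are positive absolute constants.

There are **two challenges** in determining $\mathcal E_T$:

1. **Dependence.** The iterate depends on the samples that define $g_t$, so concentration at a fixed point does not bound $\delta_t$.
2. **Dilution.** New data dilutes whatever has been memorized. A hard loss must keep memorizing while remaining bounded.

### 3.2 Gradient Shifting under Data Growth

We split the dataset at an earlier round $u$. The older samples are charged in full, and stability is needed only after round $u$.

**Lemma 1 (Windowed shifting bound).** For a deterministic schedule, a balanced rule and $1\le u\le t$,
$$
(\mathbb E\delta_t^2)^{1/2}\le\frac{4n_{u-1}}{n_t}+12\cdot2^{t-u}\sqrt{K/n_u}.
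$$

Both terms are small when the dataset grows by a large factor within a small multiple of $\log n_u$ rounds. Growth of this kind is also necessary.

**Theorem 1 (Convergence criterion).** Fix a constant learning rate $\eta\in(0,1]$ and a deterministic schedule, and let
$$
\Gamma=\sup_{t\ge1}\frac{n_{t+\lceil\log n_t\rceil}}{n_t}.
$$

(a) If $\Gamma=\infty$, then $\mathcal E_T\to0$ for every balanced rule.

(b) If $\Gamma<\infty$, there is $\varepsilon_0>0$ such that $\mathcal E_T\ge\varepsilon_0$ for every selection rule and every $T$.

### 3.3 The Optimal Schedule

> **Algorithm 1: Gradual release**
>
> **Require:** a sample budget $N\ge K$ and a balanced selection rule.
>
> **For** $t=1,2,\dots$, while $n_t:=K\lceil\exp(2\sqrt{t\log t})\rceil\le N$:
> 1. Add samples until the dataset has size $n_t$.
> 2. Set $w_{t+1}=w_t-g_t$.

**Theorem 2 (Optimal use of a sample budget).**

(a) The schedule of Algorithm 1 has $\mathcal E_T\le A/T$ for every $T$. For fixed $K$, its error on exhausting the budget is $O(\log\log N/\log^2N)$.

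(b) For every sufficiently large $N\ge K$, there is a problem of dimension $O(N\log N)$ satisfying Assumption 1 with the following property. Every run that has $n_t\le N$, $\eta_t\in[1/N,1]$ and no repeated sample satisfies
$$
\|\nabla L(w_t)\|^2\ge c\,\frac{\log\log N}{\log^2N}\qquad\text{for all }t.
$$
Under any selection rule, the probability of a repeated sample is at most $0.01$.

The inequality in (b) is deterministic. It covers runs of any length, including those that choose individual samples, dataset sizes and learning rates with full knowledge of the loss. Appendix A contains all proofs.

## 4. Comparison of Schedules

**What does a constant $\Delta n$ achieve?** In the worst case, it gains at most a constant factor over never enlarging $D_1$.

**Corollary 1 (Linear growth).** Let $n_t=n_1+(t-1)\Delta n$ with $0\le\Delta n\le n_1$, and let $\eta$ be constant. Every selection rule has $\mathcal E_T\ge c/\log(n_1/\eta)$ for all $T$.

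For fixed $K$ and $\eta$, Lemma 1 with $u=1$ and inequality (1) below give the matching bound $O(1/\log n_1)$ on a balanced set with no augmentation. The corollary does not contradict [1], whose bound depends on $d$.

**Does more data always help?** The table lists consequences of our results for balanced rules. The fourth schedule never exceeds $Kt$ and converges, whereas $n_t=Kt$ does not.

| Dataset size $n_t$ | Worst-case error $\mathcal E_T$ |
|---|---|
| $N$ in every round | at best $\Theta(1/\log N)$ |
| $K\lceil t^a\rceil$, $a>0$ | does not vanish |
| $K\lceil\exp(t^a)\rceil$, $a>0$ | vanishes if and only if $a>1/2$ |
| $K\,j!$ for $j!\le t<(j+1)!$ | vanishes |
| Algorithm 1 | $\Theta(\log\log N/\log^2N)$ at budget $N$ |

**How many parameters does the lower bound need?** Its dimension is optimal up to logarithms for fixed $K$. Indeed, $N$ unit steps on a fixed balanced set stay in a ball of radius $N$. Concentration on a $1/N$-net of this ball, together with (1), gives error $O(Kd\log N/N)$. Theorem 2b therefore requires $d=\Omega(N/\log^3N)$.

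## 5. Conclusions

For full-batch descent on accumulating data, the growth schedule determines whether a dimension-free guarantee exists. No selection rule can compensate for a schedule with $\Gamma<\infty$.

These are worst-case results for plain gradient descent. The hard loss depends on the sample budget, and we do not claim that the calibrator of [1] behaves like it. The logarithmic rates come from retaining every sample with equal weight. One-pass SGD, which discards each sample after use, attains $O(N^{-1/2})$ [15].

## Appendix A. Convergence Analysis

### A.1 Upper Bounds

As in [1, Theorem 1], smoothness and $\eta\le1$ give
$$
L(w_{t+1})-L(w_t)\le-\eta\langle\nabla L(w_t),g_t\rangle+\tfrac\eta2\|g_t\|^2=\tfrac\eta2\big(\delta_t^2-\|\nabla L(w_t)\|^2\big).
$$
Summing over an interval $I$ of rounds and using $0\le L\le1$ yields
$$
\min_{t\in I}\mathbb E\|\nabla L(w_t)\|^2\le\frac2{\eta|I|}+\frac1{|I|}\sum_{t\in I}\mathbb E\delta_t^2. \tag{1}
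$$

**Proof of Lemma 1.** Draw independent $x_{C,i}\sim p_C$ in advance, and answer the $i$-th request for class $C$ with $x_{C,i}$. Call $(x_{C,i})_C$ the $i$-th row. Put $\nu_j=\lfloor n_j/K\rfloor$. By balance, $D_j$ consists of the first $\nu_j$ rows and part of the next.

Let $\hat g_j(w)$ be the average gradient over those $\nu_j$ rows. It is 1-Lipschitz, and $\|g_j-\hat g_j(w_j)\|\le2/\nu_j$.

Let $\mathcal F$ be generated by the first $\nu_{u-1}+1$ rows and the rule's internal randomness. Then $w_u$ is $\mathcal F$-measurable. The function $\bar g_j(w)=\mathbb E[\hat g_j(w)\mid\mathcal F]$ satisfies
$$
\|\bar g_j(w)-\nabla L(w)\|\le2(\nu_{u-1}+1)/\nu_j .
$$
Define $\bar w_u=w_u$ and $\bar w_{j+1}=\bar w_j-\eta_j\bar g_j(\bar w_j)$. This whole trajectory is $\mathcal F$-measurable. Independence of the remaining rows therefore gives $\mathbb E\|\hat g_j(\bar w_j)-\bar g_j(\bar w_j)\|^2\le1/\nu_j$.

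Put $\zeta=3/\sqrt{\nu_u}$ and $e_j=\|w_j-\bar w_j\|_{L^2}$. For $j\ge u$, the triangle inequality gives
$$
\|g_j-\bar g_j(\bar w_j)\|_{L^2}\le\zeta+e_j .
$$
Thus $e_{j+1}+\zeta\le2(e_j+\zeta)$, and so $e_t+\zeta\le2^{t-u}\zeta$. Consequently,
$$
\|\delta_t\|_{L^2}\le(\zeta+e_t)+\frac{2(\nu_{u-1}+1)}{\nu_t}+e_t\le\frac{2\nu_{u-1}}{\nu_t}+\frac{8\cdot2^{t-u}}{\sqrt{\nu_u}}.
$$
The lemma follows from $n_j/(2K)\le\nu_j\le n_j/K$. ∎

**Proof of Theorem 1a.** There is a sequence of rounds $\tau$ along which both $n_\tau$ and $B=n_{\tau+\lceil\log n_\tau\rceil}/n_\tau$ tend to infinity. Put $\ell=\lceil\frac18\log n_\tau\rceil$. One of the eight blocks of length $\ell$ following $\tau$ starts at a round $u\ge\tau$ with $n_{u+\ell}/n_u\ge B^{1/8}$. For $t\in I=[u+\ell,u+2\ell]$, Lemma 1 gives
$$
\|\delta_t\|_{L^2}\le4B^{-1/8}+48\sqrt K\,n_\tau^{-1/4}.
$$
The right side of (1) tends to zero uniformly over problems. Since $\mathcal E_T$ is nonincreasing, the claim follows. ∎

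**Proof of Theorem 2a.** Let $f(t)=2\sqrt{t\log t}$, and for large $t$ take $u=t-\lceil\sqrt{t\log t}\rceil$. On $[u,t]$ we have $f'\ge\sqrt{(\log t)/t}$. Hence $f(t)-f(u)\ge\log t$ and $n_{u-1}/n_t\le2/t$. Also,
$$
2^{t-u}\sqrt{K/n_u}\le2\exp\big((\log2-1+o(1))\sqrt{t\log t}\big)=O(1/t).
$$
By Lemma 1 and $\delta_t\le2$, the sum $\sum_t\mathbb E\delta_t^2$ is bounded by an absolute constant. Now (1) gives $\mathcal E_T\le A/T$. For fixed $K$, the budget lasts for $T=\Theta(\log^2N/\log\log N)$ rounds. ∎

### A.2 A Loss That Keeps Memorizing

The loss has four parts. A *recorder* tracks the training set. At each dyadic scale, a *latch* turns the oldest samples into a small multiple of a codeword, and an *amplifier* enlarges it. A *detector* recognizes those samples and uses them to block progress along a gentle slope.

Fix $N\ge K$, $\varepsilon\in(0,1/100]$ and $\gamma\in(0,1]$. Let $M=K\lceil N^2/\varepsilon\rceil$, and let the classes be uniform on $K$ equal blocks of $[M]$. Then $N/M\le\varepsilon/4$. Under any selection rule, $N$ draws contain a repetition with probability at most $\binom N2K/M\le0.01$.

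Call a run *admissible* if it has no repeated sample and, in every round,
$$
n_t\le N,\qquad \eta_t(n_{t-1}+1)\ge\gamma n_t. \tag{2}
$$
An absolute constant $c_0\le1/100$ is fixed below. For $1\le k\le1+\lfloor\log_2N\rfloor$, put
$$
m_k=2^{k-1},\qquad r_k=\frac1k,\qquad \sigma_k=\frac{c_0\gamma}{10m_k},\qquad \rho_k=\frac{\sigma_k}{m_k}\le\frac{r_k}2 .
$$
Let $\mathcal S_k$ be the family of $m_k$-element subsets of $[M]$. We use two families of unit vectors.

- There are $v_x\in\mathbb R^{d_0}$, $x\in[M]$, with $d_0=O(N\log M)$, such that $\|\sum_xb_xv_x\|\ge\|b\|/2$ whenever $b$ has at most $2N$ nonzero entries. This follows from the restricted isometry property of normalized random sign matrices [16, Theorem 5.2].
- There are $\xi_S\in\mathbb R^{d_k}$, $S\in\mathcal S_k$, with $d_k=\lceil256m_k\log M\rceil$ and pairwise inner products at most $1/8$. For normalized random sign vectors, each pair fails with probability at most $e^{-d_k/128}$, so a union bound applies.

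The next lemma is an instance of Lasry–Lions regularization [17].

**Lemma 2 (Smooth bumps).** For every nonempty set $Z$ in a Euclidean space, there is a function $\phi$ with values in $[0,1]$ that equals 1 on $Z$ and 0 at distance at least 1 from $Z$. Its gradient is 4-Lipschitz and has norm at most 3.

*Proof.* Let $g=(1-\operatorname{dist}(\cdot,Z)^2)_+$ and $\phi(z)=\min_{z'}\{g(z')+2\|z-z'\|^2\}$. Then $0\le\phi\le g$. If $z\in Z$, then $g(z')\ge1-\|z-z'\|^2$, so $\phi(z)=1$.

The function $G=g+\|\cdot\|^2$ is the maximum of $\|\cdot\|^2$ and a supremum of affine functions, hence convex. Its Moreau envelope $E(p)=\min_{z'}\{G(z')+\|z'-p\|^2\}$ is convex with 2-Lipschitz gradient. Since $\phi(z)=E(2z)-2\|z\|^2$, its Hessian lies between $-4I$ and $4I$ almost everywhere. Smoothness and nonnegativity give $\|\nabla\phi\|^2\le8\phi$. ∎

For $S\in\mathcal S_k$, let $Z_S$ consist of the vectors $\sum_xb_xv_x$ for which $b$ has at most $N$ nonzero entries and
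$$
b_x\ge\sigma_k,\qquad b_x-b_{x'}\ge\sigma_k\mathbf 1[x>x']\qquad(x\in S,\ x'\notin S). \tag{3}
$$
Suppose $b,b'$ satisfy (3) for distinct $S,S'\in\mathcal S_k$. Choose $x\in S\setminus S'$ and $x'\in S'\setminus S$. Then $(b_x-b_{x'})+(b'_{x'}-b'_x)\ge\sigma_k$, so $\|b-b'\|\ge\sigma_k/2$. Hence $\operatorname{dist}(Z_S,Z_{S'})\ge\sigma_k/4$.

By rescaling Lemma 2, choose $\phi_S$ equal to 1 on $Z_S$ and to 0 at distance at least $\sigma_k/10$. Put
$$
F_k(z)=\sum_{S\in\mathcal S_k}\phi_S(z)\xi_S.
$$
The supports are disjoint. Thus $\|F_k\|\le1$, and its first and second derivatives are $O(\sigma_k^{-1})$ and $O(\sigma_k^{-2})$. We also have:

- **(F1)** On $Z_S$, $F_k=\xi_S$ and $DF_k=0$, because $\phi_S$ attains its maximum there.
- **(F2)** $F_k$ vanishes near any combination of fewer than $m_k$ of the $v_x$. By (3), such a point is at distance at least $\sigma_k/2$ from every $Z_S$.

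Write $w=(y,z,s)$ with $y\in\mathbb R$, $z\in\mathbb R^{d_0}$ and $s=(s_k)_k$, where $s_k\in\mathbb R^{d_k}$. The total dimension is $O(N\log M)$. Let $\kappa(q)=(1-q)_+^2$. Fix a smooth compactly supported $\lambda$ with $\lambda(q)=q/2$ on $[0,4]$. Define
$$
Q_x(s)=\sum_k\ \sum_{S\in\mathcal S_k:\,x\in S}\big(4\langle\xi_S,s_k\rangle-3\|s_k\|\big)_+^2,
$$
$$
\begin{aligned}
\tilde l(x;w)={}&\lambda(\|z-v_x\|^2)&&\text{(recorder)}\\
&-\sum_k\rho_k\,\kappa(\|s_k\|^2/\rho_k^2)\,\langle s_k,F_k(z)\rangle&&\text{(latches)}\\
&+\sum_kr_k^2\,\kappa(\|s_k\|^2/r_k^2)&&\text{(amplifiers)}\\
&-(2-\sin y)\big(1-e^{-Q_x(s)}\big)-\sin(\varepsilon y)&&\text{(detector and slope).}
\end{aligned}
$$

**Lemma 3 (Regularity).** The absolute value, gradient norm and gradient Lipschitz constant of $\tilde l(x;\cdot)$ are bounded by an absolute constant independent of $c_0$.

*Proof.* Every term has a locally Lipschitz gradient, so it suffices to bound Hessians almost everywhere. The claim is immediate for the recorder and the slope.

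Latch $k$ vanishes unless $\|s_k\|\le\rho_k$. Its value is $O(\rho_k^2)$ and its gradient is $O(\rho_k)$. Its Hessian blocks in $(s_k,s_k)$, $(s_k,z)$ and $(z,z)$ are $O(1)$, $O(1/m_k)$ and $O(1/m_k^2)$. The first blocks act on mutually orthogonal spaces, and the other bounds are summable in $k$.

Amplifier $k$ has value $O(r_k^2)$, gradient $O(r_k)$ and Hessian $O(1)$. The amplifiers act on orthogonal spaces, and $\sum_kr_k^2<2$.

Distinct codewords at one level satisfy $\|\xi_S+\xi_{S'}\|\le3/2$. So at most one term of $Q_x$ is positive at each level. Such a term is $p^2$, where $0<p\le\|s_k\|$, $\|\nabla p\|\le7$ and $\|\nabla^2p\|\le3/\|s_k\|$. It follows that $\|\nabla Q_x\|^2\le196Q_x$ and $\|\nabla^2Q_x\|\le104$. Thus $e^{-Q_x}$ and its first two derivatives are bounded. The product rule finishes the proof. ∎

Fix $c_0\le1/100$ small enough that $l=\frac12+c_0\tilde l$ satisfies Assumption 1. A run on $l$ is a run on $\tilde l$ with steps $h_t=c_0\eta_t\le1/100$.

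### A.3 Dynamics of an Admissible Run

Order the samples by arrival round, breaking ties by increasing value in $[M]$. Let $t_k$ be the first round with $n_t\ge m_k$, and let $S_k$ consist of the first $m_k$ samples. If that size is never reached, put $t_k=\infty$ and choose $S_k\in\mathcal S_k$ arbitrarily.

**Lemma 4 (Exact trajectory).** In an admissible run, $z_t=\sum_xb_{t,x}v_x$ and $s_{k,t}=a_{k,t}\xi_{S_k}$, where
$$
b_{t,x}=\sum_{1\le i<t}\mathbf 1[x\in D_i]\,\frac{h_i}{n_i}\prod_{i<j<t}(1-h_j). \tag{4}
$$
The amplitudes satisfy $a_{k,t}=0$ for $t\le t_k+1$. For $t>t_k$ they satisfy $a_{k,t+1}=a_{k,t}+h_tV_{k,t}$, where, with $a=a_{k,t}$,
$$
V_{k,t}=\rho_k\Big(1-\frac{a^2}{\rho_k^2}\Big)_+\Big(1-\frac{5a^2}{\rho_k^2}\Big)+4a\Big(1-\frac{a^2}{r_k^2}\Big)_++\frac{2a(2-\sin y_t)}{n_t}\sum_{x\in S_k}e^{-Q_x(s_t)}. \tag{5}
$$
Moreover $V_{k,t}\ge0$, and $V_{k,t}\ge(a+\rho_k)/4$ when $a\le r_k/2$.

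*Proof.* We first bound (5) for $a\ge0$. Its last term is nonnegative. If $\theta=a/\rho_k<1$, its first two terms sum to at least
$$
\rho_k\big[(1-\theta^2)^2-4\theta^2(1-\theta^2)+3\theta\big]\ge\rho_k\big[(1-\theta^2)^2+\theta\big]\ge\rho_k/2. \tag{6}
$$
Here we used $\theta(1-\theta^2)\le1/2$. If $a\ge\rho_k$, the first term vanishes and the second is nonnegative. The second is at least $3a$ when $a\le r_k/2$. This proves the stated bounds.

We now prove the formulas by induction on $t$. They hold at $w_1=0$. Suppose they hold through round $t$.

By (4), $\|z_t\|\le1$, so the recorder has gradient $z_t-v_x$. The amplifier contributes the second term of (5). Also,
$$
Q_x(s_t)=\sum_{k:\,x\in S_k}a_{k,t}^2,\qquad \nabla_{s_k}Q_x(s_t)=2a_{k,t}\mathbf 1[x\in S_k]\,\xi_{S_k}, \tag{7}
$$
so the detector contributes the third term. Both contributions vanish when $a_{k,t}=0$.

It remains to check that latch $k$ has zero gradient in $z$, does nothing for $t\le t_k$, and contributes the first term of (5) for $t>t_k$.

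*Case 1: $t\le t_k$.* The vector $b_t$ is supported on $D_{t-1}$, which has fewer than $m_k$ elements. By (F2), the latch has zero gradient.

*Case 2: $t>t_k$ and $a_{k,t}\ge\rho_k$.* The latch has zero gradient, since $\kappa$ and $\kappa'$ vanish on $[1,\infty)$.

*Case 3: $t>t_k$ and $a_{k,t}<\rho_k$.* Monotonicity and (6) give $\sum_{t_k<j<t}h_j<2$. Since $1-h_j\ge e^{-1.01h_j}$, we get $\prod_{t_k\le j<t}(1-h_j)\ge1/10$. For $1\le i\le t_k$, (2) gives $h_i/n_i\ge c_0\gamma/m_k$. Thus round $t_k$ has weight at least $\sigma_k$ in (4), and so does round $t_k-1$ if it exists.

Take $x\in S_k$ and $x'\notin S_k$. Since $D_{t_k-1}\subseteq S_k\subseteq D_{t_k}$, we have $b_{t,x}\ge\sigma_k$, and every dataset containing $x'$ contains $x$. If $x>x'$, the tie-breaking rule shows that they did not arrive together. In that case one of $D_{t_k-1}$ and $D_{t_k}$ contains $x$ but not $x'$.

This proves (3), so $z_t\in Z_{S_k}$. By (F1), the latch has zero gradient in $z$. Differentiating it in $s_k$ gives the first term of (5). ∎

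Define the *memorized fraction*
$$
\mu_t=\frac1{n_t}\sum_{x\in D_t}\big(1-e^{-Q_x(s_t)}\big)\in[0,1].
$$

**Lemma 5 (Memorization time).** There is an absolute constant $A_1$ with the following property. If an admissible run has rounds $u<t$ and a number $R\ge1$ with $n_t\le Rn_u$ and
$$
\sum_{j=u}^{t-1}\eta_j\ge A_1\big(\log(n_u/\gamma)+R\log\log(8n_u)\big), \tag{8}
$$
then $\mu_t\ge1/(4R)$.

*Proof.* Take the largest $k$ with $m_k\le n_u$. Then $t_k\le u$, and $n_j\le2Rm_k$ for $j\le t$. By Lemma 4 and (7),
$$
H_j=\sum_{x\in S_k}\big(1-e^{-Q_x(s_j)}\big)
$$
is nondecreasing in $j$. If $H_t\ge m_k/2$, the claim follows.

Suppose instead that $H_t<m_k/2$. Then (7) implies $a_{k,t}<1$. Split the rounds $u<j<t$ into two consecutive phases.

While $a_{k,j}\le r_k/2$, each step multiplies $a_{k,j}+\rho_k$ by at least $1+h_j/4\ge e^{h_j/8}$. This quantity lies in $[\rho_k,r_k]$. Excluding the last, the steps $h_j$ of this phase therefore sum to at most $8\log(r_k/\rho_k)$.

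Once $a_{k,j}>r_k/2$, we use the last term of (5). Since $H_j<m_k/2$, it is at least $a_{k,j}m_k/n_j\ge a_{k,j}/(2R)$. Each step multiplies the amplitude by at least $e^{h_j/(4R)}$. The steps of this phase sum to at most $4R\log(2/r_k)$.

Altogether,
$$
c_0\sum_{j=u}^{t-1}\eta_j\le1+8\log\frac{10n_u^2}{c_0\gamma}+4R\log(2+2\log_2n_u).
$$
This contradicts (8) when $A_1$ is large enough. ∎

**Lemma 6 (Trapping).** If an admissible run has $\sum_{t:\,\mu_t<2\varepsilon}\eta_t\le\varepsilon^{-2}$, then $\|\nabla L(w_t)\|\ge c_0\varepsilon/4$ throughout the run.

*Proof.* The first coordinate evolves by
$$
y_{t+1}=y_t+h_t\big(\varepsilon\cos(\varepsilon y_t)-\mu_t\cos y_t\big).
$$
Each increment has magnitude at most $0.02$, and increments are nonnegative on $[-\pi,-\pi/2]$. Hence $y_t\ge-\pi$.

The interval $(0,1/\varepsilon]$ contains at least $1/(8\varepsilon)$ disjoint gates $[2\pi i-1,2\pi i+1]$. Inside a gate, $\cos y\ge1/2$. An increment starting there is nonpositive if $\mu_t\ge2\varepsilon$, and is at most $\varepsilon h_t$ otherwise.

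To cross a gate, the positive increments starting inside it must total at least 1. Crossing all the gates would thus require
$$
\sum_{t:\,\mu_t<2\varepsilon}h_t\ge\frac1{8\varepsilon^2}.
$$
By hypothesis this sum is at most $1/(100\varepsilon^2)$. Therefore $|y_t|\le1/\varepsilon$ for all $t$.

By (7), $Q_x(s_t)=0$ for $x\notin D_t$. The population is uniform on $[M]$, so
$$
\partial_yL(w_t)\le c_0\big(N/M-\varepsilon\cos1\big)\le-c_0\varepsilon/4. \qquad\blacksquare
$$

### A.4 Lower Bounds

**Proof of Theorem 2b.** Take $\gamma=N^{-2}$, so that every run in the statement is admissible. Put $R=\sqrt{\log N}$. For large $N$, the right side of (8) is at most $A_2\log N$.

Partition the rounds into epochs according to $\lfloor\log n_t/\log R\rfloor$. There are at most $1+2\log N/\log\log N$ epochs, and within each the dataset grows by a factor less than $R$. Apply Lemma 5 with $u$ the first round of an epoch. The rounds of that epoch with $\mu_t<1/(4R)$ have total learning rate at most $1+A_2\log N$. Choose
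$$
\varepsilon^{-2}=\Big(1+\frac{2\log N}{\log\log N}\Big)(1+A_2\log N).
$$
For large $N$ we have $\varepsilon\le1/100$ and $2\varepsilon\le1/(4R)$, so Lemma 6 gives the claimed bound. Since $K\le N$, we have $\log M=O(\log N)$, which gives the dimension. ∎

**Proof of Theorem 1b.** Since $n_t\ge2$ and the schedule is nondecreasing,
$$
n_{u+1}\le\Gamma n_u,\qquad n_{u+i\lceil\log n_u\rceil}\le\Gamma^in_u\qquad(u,i\ge1).
$$
The second condition in (2) holds with $\gamma=\eta/\max(\Gamma,n_1)$. Put $i=\lceil3A_1/\eta\rceil$ and $R=\Gamma^{i+1}$.

We claim that the hypotheses of Lemma 5 hold for every $t\ge t_*$, where $t_*$ depends only on the schedule and $\eta$. If the schedule is bounded, take a fixed $u$ after which it is constant.

Otherwise, take the largest $u$ with $u+i\lceil\log n_u\rceil\le t$. Maximality gives $n_t\le\Gamma^in_{u+1}\le Rn_u$. Also $\eta(t-u)\ge3A_1\log n_u$. Since $n_u\to\infty$ as $t\to\infty$, this implies (8) for large $t$ and proves the claim.

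Set $\varepsilon=\min\{1/100,\,1/(8R),\,t_*^{-1/2}\}$. For a horizon $T$, use the construction with $N=n_T$. With probability at least $0.99$, the run through round $T$ is admissible. Lemmas 5 and 6 then give $\mathcal E_T\ge0.99(c_0\varepsilon/4)^2$, which is independent of $T$ and of the selection rule. ∎

**Proof of Corollary 1.** For $t\ge2$ we have $n_t\le2n_{t-1}$, so we may take $\gamma=\eta/n_1$. For $u=\lceil t/2\rceil$ we have $n_t\le2n_u$ and $n_u\le tn_1$. With $R=2$, the right side of (8) is $O(\log(tn_1/\eta))$, and its left side is $\eta\lfloor t/2\rfloor$. Thus (8) holds whenever $\eta t\ge A_3\log(n_1/\eta)$.

Take $\varepsilon^{-2}=A_3\log(n_1/\eta)$, enlarging $A_3$ so that $\varepsilon\le1/100$. Lemmas 5 and 6 apply with $N=n_T$, as in the preceding proof. ∎

**Remark 1 (Balance of the ADAMAB rule).** With $\Delta n=1$ and $n$ samples present, the rule of [1] selects the class $C$ maximizing
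$$
-\hat\delta^2(C)+\frac{\alpha}{\sqrt{(n+1)n_C}},\qquad \hat\delta(C)=\Big\|\sum_{C'}\Big(\frac{n_{C'}+\mathbf 1[C'=C]}{n+1}-\frac1K\Big)\nabla\hat L_{C'}\Big\|.
$$
Here $n_C$ is the class count and $\nabla\hat L_C$ is the empirical class gradient. Suppose all counts lie in $\{m,m+1\}$ with $m\ge1$. A class of count $m$ has $\hat\delta^2(C)\le K^2/(4(n+1)^2)$. Since $m+1\le2(n+1)/K$, its bonus exceeds that of a class of count $m+1$ by at least
$$
\frac{\alpha}{2\sqrt{n+1}\,(m+1)^{3/2}}\ge\frac{\alpha K^{3/2}}{2^{5/2}(n+1)^2}.
$$
For $\alpha>\sqrt{2K}$, the rule therefore selects a least-sampled class. By induction it is balanced when started from equal positive counts. Theorems 1a and 2a thus apply when this rule supplies the samples required by the schedule.
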